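# Self-Identifying Online Optimization Competes with the Best Internal Model in Hindsight below a Sensitivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of the minimizer of arbitrarily varying, smooth and strongly convex costs with known curvature bounds, using one gradient per step. Let κ be the condition number and ρ = (κ−1)/(κ+1). Linear internal model-based algorithms are robustly stable when their peak sensitivity M is below 1/ρ. We show that for M < 1/√ρ, a regularized recursive least squares algorithm matches the cumulative squared error of the best such algorithm in hindsight up to a constant factor, on every problem and at every horizon. The bound has no additive term, and needs neither an exact model nor persistent excitation. The factor depends only on κ, M and the number of coordinate groups that have separate models. We also show that the threshold 1/√ρ cannot be raised. Above it, with one model per coordinate and in large enough dimension, every deterministic algorithm diverges on a quadratic problem with time-varying Hessian that a model-based algorithm tracks exactly. As an application, the algorithm with growing memory has bounded dynamic regret on smooth quasi-periodic problems with unknown frequencies.

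**Keywords:** online optimization, internal model principle, system identification, competitive analysis, fundamental limits

## 1. Introduction

Many tasks in control, signal processing and learning require following the solution of a problem that changes while it is being solved (Simonetto et al., 2020):

$$x_k^*=\arg\min_{x\in\mathbb R^n}f_k(x),\qquad k\in\mathbb N.\tag{1}$$

Unstructured methods such as online gradient descent (OGD) generally reach only a neighborhood of $x_k^*$. Structured methods can track it exactly by embedding a model of its motion. Such designs exist for quadratic costs (Bastianello et al., 2024) and for smooth strongly convex costs (Van Scoy and Bianchin, 2026), and an internal model principle explains why they work (Bianchin and Van Scoy, 2024). They require the model in advance.

The algorithm SIMBO of van Weerelt et al. (2025) instead estimates the model from its own iterates by recursive least squares (RLS). Its convergence result concerns a constant Hessian, an exact and fixed model, and a persistently exciting signal. Its simulations suggest something stronger: self-identification does about as well as a hand-tuned design even when no finite model is exact. We ask whether this can be guaranteed on every problem, and where it must fail.

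The closest works address different settings. Tripathi et al. (2025, 2026) identify the parameter dynamics of costs with a known parametric form. Tsiamis et al. (2024) apply RLS to a directly observed target. Hall and Willett (2015) and Zhang et al. (2023) compete with a given family of models or a given dictionary, with regret bounds that grow with the horizon. In adaptive control of linear plants, bounds of the kind we seek were obtained by Miller and Shahab (2018) and Rantzer (2021), for a fixed order and a finite set of plants respectively. Here the minimizer is never observed, the curvature may change adversarially, and the order may be unbounded.

Our contributions, for smooth strongly convex costs with known curvature bounds, are the following.

- We design an RLS algorithm whose error is within a constant factor of that of every linear algorithm with peak sensitivity at most $M<\rho^{-1/2}$ (Theorem 1). The factor is independent of the horizon and the model order. For a model common to all coordinates it is also independent of the dimension.
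- We prove that no deterministic algorithm achieves this for $M>\rho^{-1/2}$, if each coordinate has its own model and the dimension is large (Theorem 2). With a known model, $M<\rho^{-1}$ suffices for tracking. In this setting, therefore, identification exactly halves the admissible value of $\log M$.
- We derive exponential tracking and robustness bounds for unknown, perturbed and switching models of bounded order below the threshold. With growing memory, we obtain finite total error on smooth quasi-periodic problems, including the time-varying Hessian example of van Weerelt et al. (2025).

## 2. Problem Formulation

**Assumption 1.** Each $f_k$ is $\mu$-strongly convex and $L$-smooth, with known $0<\mu<L$.

Nothing is assumed about how $f_k$ varies. An algorithm chooses $x_k$ from $g_0,\dots,g_{k-1}$ and then receives $g_k=\nabla f_k(x_k)$. Its error is $e_k=x_k-x_k^*$. All signals are zero for $k<0$. Define

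$$\kappa=\frac L\mu,\qquad\rho=\frac{\kappa-1}{\kappa+1},\qquad\eta=\frac12\Big(\frac1\mu+\frac1L\Big),$$

$$y_k=x_k-\eta g_k,\qquad\varepsilon_k=y_k-x_k .$$

Completing the square in $(\mu+L)\langle g_k,e_k\rangle\ge\mu L\|e_k\|^2+\|g_k\|^2$ (Nesterov, 2004, Theorem 2.1.12) gives

$$\|y_k-x_k^*\|\le\rho\|\varepsilon_k\|,\qquad\text{hence}\qquad(1-\rho)\|\varepsilon_k\|\le\|e_k\|\le(1+\rho)\|\varepsilon_k\|.\tag{2}$$

Thus $y_k$ is a measurement of $x_k^*$ whose noise is at most a fraction $\rho$ of the error made in predicting $y_k$ by $x_k$.

We now describe the benchmark. A *filter* is a real series $a(z)=\sum_{j\ge0}a_jz^{-j}$ with $a_0=1$. It acts on signals by $(a*u)_k=\sum_ja_ju_{k-j}$, and it defines the linear algorithm

$$x_k=-\sum_{j\ge1}a_jy_{k-j}.\tag{3}$$

Every algorithm that passes the gradients through a strictly causal scalar transfer function $c(z)$, from zero initial state, has this form with $a=(1-c/\eta)^{-1}$. This includes the design of Bastianello et al. (2024). The filter $a$ is the sensitivity function of the loop when the Hessian is $\eta^{-1}I$, and the internal model appears as its zeros.

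We allow different parts of $x$ to have different models. Fix a partition of the coordinates into $B$ groups, and let $a=(a^1,\dots,a^B)$ act group by group. The case $B=1$ is that of a common model.

**Definition 1.** Fix a peak $M>1$, a discount $\gamma\in(0,1]$ and a memory $N\in\{1,2,\dots,\infty\}$. The class $\mathcal A$ consists of those $a$ for which every $a^i$ has no coefficients beyond lag $N$, and converges with $|a^i(z)|\le M$ on $|z|>\gamma$.

Write $\|u\|_T^2=\sum_{k=0}^T\gamma^{2(T-k)}\|u_k\|^2$. Causality and Parseval's identity give $\|a*u\|_T\le M\|u\|_T$ for $a\in\mathcal A$.

Let a superscript $a$ denote the signals obtained by running (3) on the same costs. Since $\varepsilon^a=a*x^*+a*(y^a-x^*)$, inequality (2) yields

$$(1-\rho M)\|\varepsilon^a\|_T\le\|a*x^*\|_T\le(1+\rho M)\|\varepsilon^a\|_T.\tag{4}$$

So when $\rho M<1$, which is the classical small-gain condition, the error of (3) is equivalent to the *model residual* $a*x^*$. For example, OGD with step $1/L$ has $a=(1-z^{-1})/(1-\rho z^{-1})$, whose peak on $|z|>1$ is $2/(1+\rho)<\rho^{-1/2}$.

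Our goal is to match the best $a\in\mathcal A$ without knowing it.

## 3. Proposed Algorithm

The algorithm runs (3) with coefficients fitted online to the sequence $y$. It has a single phase and no separate controller design step.

### 3.1 System identification routine

The parameter is $\theta=(\theta^1,\dots,\theta^B)$, with $\theta^i\in\mathbb R^N$, or $\theta^i\in\ell_2$ if $N=\infty$. Define the regressor $\Phi_k$ group by group through

$$(\Phi_k\theta)^i=\sum_{j=1}^N\theta^i_j\gamma^jy^i_{k-j}.$$

Assume $\rho M^2<1$ and set

$$\delta=1-\rho M^2,\qquad\sigma=\frac2{\delta M^4},\qquad R=\sqrt{M^2-1},\qquad\Theta=\{\theta:\max_i\|\theta^i\|\le R\}.$$

Each update minimizes

$$F_k(\theta)=\|y_k-\Phi_k\theta\|^2+\|\theta-\theta_k\|_{G_k}^2+\sigma r_k\|\theta-\theta_k\|^2,\tag{5}$$

where $\|\vartheta\|_G^2=\vartheta^\top G\vartheta$. Here $G_k$ is the Gram matrix of the past regressors and $r_k=\|\varepsilon\|_k^2$.

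The first two terms give ordinary RLS with forgetting. The third adds a regularization proportional to the accumulated error, which by (2) bounds the noise in the data. Regularization and projection are established safeguards for RLS (Praly, 1984). The analysis below depends on this particular scaling.

### 3.2 Algorithm overview

**Algorithm 1.** Start from $\theta_0=0$, $G_0=0$, $r_{-1}=0$. For $k=0,1,\dots$:

1. Play $x_k=\Phi_k\theta_k$, receive $g_k$, and set $y_k=x_k-\eta g_k$.
2. Set $r_k=\gamma^2r_{k-1}+\eta^2\|g_k\|^2$.
3. Let $\theta_{k+1}$ minimize $F_k$ over $\Theta$. If $r_k=0$, take the minimizer $\theta_{k+1}=\theta_k$.
4. Set $G_{k+1}=\gamma^2(G_k+\Phi_k^\top\Phi_k)$.

Step 3 splits into $B$ least squares problems on a ball. An iteration costs $O(nN^2+BN^3)$ operations and one scalar root search per group. For $N=\infty$, only the first $k$ entries of each $\theta^i_{k+1}$ can be nonzero. Each iteration is then still a finite computation, but its cost grows with $k$.

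## 4. Convergence Analysis

### 4.1 Competing with the best internal model

**Theorem 1.** Let Assumption 1 hold and let $1<M<\rho^{-1/2}$. For every sequence of costs and every $T$, Algorithm 1 satisfies

$$\|e\|_T^2\le C\inf_{a\in\mathcal A}\|a*x^*\|_T^2\le C(\kappa+1)^2\inf_{a\in\mathcal A}\|e^a\|_T^2,\tag{6}$$

where

$$C=\Gamma^{2+\chi},\qquad\Gamma=\frac{400BM^2}{\delta^3},\qquad\chi=\frac{32B(1-M^{-2})}{\delta^2}.$$

If $\chi\le1/2$, one may take $C=64M^2/\delta^3$.

The constant does not involve $n$, $N$, $\gamma$ or $T$. It is very large near the threshold, but polynomial in $\kappa$ for small peaks. Indeed, $M^2=1+(1-\rho)^2/(256B)$ gives $\delta\ge1/(\kappa+1)$, $\chi\le1/2$ and $C\le65(\kappa+1)^3$.

*Proof.* The second inequality in (6) follows from (2) and (4), since $2/(1-\rho)=\kappa+1$.

For the first, we may assume $\gamma=1$. To see this, replace $f_k(x)$ by $\gamma^{-2k}f_k(\gamma^kx)$, each signal $u_k$ by $\gamma^{-k}u_k$, and $a(z)$ by $a(\gamma z)$. This preserves Assumption 1 and multiplies $G_k$, $r_k$ and $F_k$ by $\gamma^{-2k}$, which gives Algorithm 1 with $\gamma=1$.

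Fix $T$, $a\in\mathcal A$ and any $W>\|a*x^*\|_T^2$. By (2), it suffices to show $4r_T\le CW$. All indices below are at most $T$. Set

$$\alpha=\frac{1-\delta/2}{M^2},\quad\beta=\Big(1-\frac\delta2\Big)\alpha,\quad\Lambda=4BR^2\sigma,\quad\tau=\frac{4M^2W}{\delta^2},\quad\bar r=\frac{2\tau}\delta .$$

Then $\alpha-\beta=\alpha\delta/2\ge\delta/(4M^2)$, and therefore

$$\alpha\tau=(\alpha-\beta)\bar r,\qquad\Lambda\le\chi(\alpha-\beta).\tag{7}$$

*Step 1: the residual of $a$ on the data.* Let $q^i_j=-a^i_j$ for $j\ge1$. Parseval's identity gives $1+\|q^i\|^2\le M^2$, so $q\in\Theta$. Put

$$d_k=y_k-\Phi_kq=(a*y)_k,\qquad D_k=\sum_{j\le k}\|d_j\|^2.$$

By (2), $\sqrt{D_k}\le\sqrt W+\rho M\sqrt{r_k}$. Since $\sqrt W=\delta\sqrt\tau/(2M)$ and $\rho M=(1-\delta)/M$, we obtain

$$D_k\le\beta\max\{r_k,\tau\}.\tag{8}$$

*Step 2: each regressor is controlled by the earlier ones.* Let $\vartheta$ be any parameter. Convolving $y=q*y+d$ with $\vartheta$ and commuting the scalar filters gives

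$$(\Phi_k\vartheta)^i=\sum_{j\ge1}q^i_j(\Phi_{k-j}\vartheta)^i+\sum_{j\ge1}\vartheta^i_jd^i_{k-j}.$$

Since $\|\vartheta\|_{G_k}^2=\sum_{j<k}\|\Phi_j\vartheta\|^2$, the Cauchy–Schwarz inequality yields

$$\|\Phi_k\vartheta\|\le R\|\vartheta\|_{G_k}+\sqrt{D_{k-1}}\,\|\vartheta\|.\tag{9}$$

This bound takes the place of persistent excitation. The commutation device comes from Juditsky and Nemirovski (2009). Bounding a new regressor by earlier ones is also central in Ghai et al. (2020).

Let $J_k=F_k(\theta_{k+1})$ and take $\vartheta=\theta_{k+1}-\theta_k$, so that $\varepsilon_k=(y_k-\Phi_k\theta_{k+1})+\Phi_k\vartheta$. If $r_k\ge\tau$, then (8), (9) and Cauchy–Schwarz give

$$\|\varepsilon_k\|^2\le\Big(1+R^2+\frac{D_{k-1}}{\sigma r_k}\Big)J_k\le\Big(M^2+\frac\beta\sigma\Big)J_k\le M^2\Big(1+\frac\delta2\Big)J_k.$$

Hence

$$J_k\ge\alpha\|\varepsilon_k\|^2\quad\text{whenever }r_k\ge\tau.\tag{10}$$

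*Step 3: a storage function.* Define

$$V_k=\|q-\theta_{k+1}\|^2_{G_{k+1}}+\sigma r_k\|q-\theta_{k+1}\|^2,\qquad V_{-1}=0.$$

The point $\theta_{k+1}$ minimizes the quadratic $F_k$ over a convex set containing $q$. Expanding $F_k$ around it gives $F_k(q)\ge J_k+V_k$, that is,

$$V_k\le V_{k-1}+\sigma\|q-\theta_k\|^2\|\varepsilon_k\|^2+\|d_k\|^2-J_k.\tag{11}$$

We have $\sigma\|q-\theta_k\|^2\le\Lambda$. Summing (11), and using (10) and $J_k\ge0$, we get

$$0\le V_k\le\Lambda r_k+D_k-\alpha\max\{r_k-\tau,0\}.\tag{12}$$

Suppose $\chi\le1/2$. If $r_T\ge\tau$, then (7), (8) and (12) give $0\le(\alpha-\beta)(\bar r-r_T/2)$. In either case $4r_T\le8\bar r=64M^2W/\delta^3$, which proves the last claim of the theorem. The remaining steps treat general $\chi$.

*Step 4: growth in one iteration.* We claim that

$$r_k\le Kr',\qquad\text{where } r'=\max\{r_{k-1},\tau\},\quad K=144BM^2/\delta^3.\tag{13}$$

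We may assume $r_k\ge\tau$. Then (8) gives $\|d_k\|\le(1-\delta/2)\sqrt{r_k}$ and $D_{k-1}\le r'$, and (12) gives $V_{k-1}\le(\Lambda+1)r'$.

Apply (9) to $\varepsilon_k=d_k+\Phi_k(q-\theta_k)$, and use $\sqrt{r_k}\le\sqrt{r'}+\|\varepsilon_k\|$. This yields

$$\frac\delta2\sqrt{r_k}\le\big(1+R\sqrt{\Lambda+1}+2R\sqrt B\big)\sqrt{r'}.$$

Since $R^2\Lambda\le8B/\delta$ and $1+3R\le\sqrt{10}\,M$, the bracket is at most $(\sqrt8+\sqrt{10})M\sqrt{B/\delta}\le6M\sqrt{B/\delta}$. This proves (13).

*Step 5: total growth.* If $r_T<\bar r$ we are done, because $4\bar r\le\Gamma W$. Otherwise let $k_1$ be the first index with $r_{k_1}\ge\bar r$. By (13), $r_{k_1}\le K\bar r$.

For $k\ge k_1$ set $U_k=(V_k-D_k)/r_k$. By (7), (8) and (12),

$$-\beta\le U_k\le\Lambda-\beta.$$

For $k>k_1$, the definition of $V_{k-1}$ and (8) give

$$\sigma\|q-\theta_k\|^2\le V_{k-1}/r_{k-1}\le U_{k-1}+\beta.$$

Substituting this and (10) into (11) gives

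$$r_kU_k\le r_{k-1}U_{k-1}+(U_{k-1}+\beta-\alpha)(r_k-r_{k-1}).$$

Equivalently, $U_k\le U_{k-1}-(\alpha-\beta)(1-r_{k-1}/r_k)$. Summing and using (7),

$$\sum_{k=k_1+1}^T\Big(1-\frac{r_{k-1}}{r_k}\Big)\le\frac\Lambda{\alpha-\beta}\le\chi.$$

For $1\le t\le K$ we have $\log t\le(1+\log t)(1-1/t)\le(1-1/t)\log\Gamma$. By (13) this applies to $t=r_k/r_{k-1}$, so $r_T\le\Gamma^\chi r_{k_1}$. Hence $4r_T\le4\bar rK\Gamma^\chi\le\Gamma^{2+\chi}W$. ∎

The proof pays the factor $M$ twice. In (8) it amplifies the measurement noise, as it does for a known model. In (10) it measures how fast new regressors can outgrow old ones. We show next that the second payment is unavoidable in general.

### 4.2 The threshold cannot be raised

The argument counts volume, as in data-rate theorems (Nair and Evans, 2004). We first show that some answer of the gradient oracle always leaves many problems undistinguished.

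**Lemma 1.** Let $\Omega\subset\mathbb R^{2n}$ be compact and convex with positive volume. Let $E:\mathbb R^{2n}\to\mathbb R^n$ be affine and nonconstant, let $\bar E=\max_\Omega\|E\|$, and let $0<\rho'\le\rho$. There is $u\in\mathbb R^n$ with $\|u\|\ge\bar E/(24n)$ such that

$$\operatorname{vol}\{\xi\in\Omega:\|E(\xi)-u\|\le\rho'\|u\|\}\ge\frac{(\rho')^n}{3n\log(12n\kappa)}\operatorname{vol}\Omega.$$

*Proof.* Let $S=\{\xi\in\Omega:\|E(\xi)\|\le\bar E/(12n)\}$, and let $\xi_0\in\Omega$ attain $\bar E$. On the set $(1-\frac1{4n})S+\frac1{4n}\xi_0\subset\Omega$ we have $\|E\|\ge\bar E/(6n)$, so this set is disjoint from $S$. Its volume is $(1-\frac1{4n})^{2n}\operatorname{vol}S\ge\frac12\operatorname{vol}S$. Hence $\Omega\setminus S$ has at least a third of the volume of $\Omega$.

The measure $\|u\|^{-n}du$ is invariant under dilations and under the inversion $u'=u/\|u\|^2$. For a unit vector $v$ we have $\|v-u\|/\|u\|=\|v-u'\|$. So for every $v\ne0$, the set $\{u:\|v-u\|\le\rho'\|u\|\}$ has measure

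$$\int_{\|u'-v/\|v\|\|\le\rho'}\|u'\|^{-n}du'\ge\omega_n(\rho')^n,$$

where $\omega_n$ is the volume of the unit ball. The inequality holds because $\|u\|^{-n}$ is subharmonic away from the origin.

For $v=E(\xi)$ with $\xi\in\Omega\setminus S$, this set lies in the shell

$$\frac{\bar E}{12n(1+\rho)}\le\|u\|\le\frac{\bar E}{1-\rho},$$

whose measure is $n\omega_n\log(12n\kappa)$. Averaging over $u$ in the shell and applying Fubini's theorem proves the claim. ∎

**Theorem 2.** Let $1<\lambda_-<\lambda_+$ and $n$ satisfy

$$(\rho\lambda_-^2)^n>3n\log(12n\kappa).\tag{14}$$

For every deterministic algorithm there are $c_i>0$, $\lambda_i\in[\lambda_-,\lambda_+]$ and symmetric matrices $\mu I\preceq A_k\preceq LI$ such that, on the costs

$$f_k(x)=\tfrac12(x-x_k^*)^\top A_k(x-x_k^*),\qquad x_k^*=(c_i\lambda_i^k)_{i=1}^n,$$

its errors satisfy $\liminf_{k\to\infty}(\|e_k\|\,\|e_{k+1}\|)^{1/k}>1$.

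*Proof.* Choose $\rho'<\rho$ such that $\phi=(\rho')^n/(3n\log(12n\kappa))$ exceeds $\lambda_-^{-2n}$. Set $\ell=(\rho-\rho')/(48n)$. For $\xi=(s,t)\in\mathbb R^{2n}$ define $X_k(\xi)=(\exp(s_i+kt_i))_{i=1}^n$.

We answer the queries while maintaining nested compact convex sets $\Omega_k$ of parameters. Let $\Omega_0$ be a cube of side at most $\ell$ in $[0,1]^n\times[\log\lambda_-,\log\lambda_+]^n$. It is also the initial enclosing cube.

At the start of rounds $k=1,2,4,8,\dots$, split the enclosing cube into $4^n$ equal cubes. Keep the one containing the most volume of $\Omega_k$, and intersect $\Omega_k$ with it. In every round $k$ the side is then at most $\ell/(k+1)$, so each $s_i+kt_i$ varies by at most $\ell$ on $\Omega_k$.

Given the query $x_k$, let $\tilde X$ be the linearization of $X_k$ at some $\bar\xi\in\Omega_k$, and let $E=x_k-\tilde X$. Since $|\exp(w)-1-w|\le\ell|w|$ for $|w|\le\ell$, on $\Omega_k$ we have

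$$\|X_k(\xi)-\tilde X(\xi)\|\le\ell\|\tilde X(\xi)-\tilde X(\bar\xi)\|\le2\ell\bar E.$$

Let $u_k$ and $\Omega_{k+1}$ be the vector and the convex set given by Lemma 1, and answer $g_k=u_k/\eta$. As $2\ell\bar E\le(\rho-\rho')\|u_k\|$,

$$\|x_k-X_k(\xi)-u_k\|\le\rho\|u_k\|\qquad\text{for all }\xi\in\Omega_{k+1}.\tag{15}$$

Take $\xi^*\in\bigcap_k\Omega_k$ and set $x_k^*=X_k(\xi^*)$. By (15), $\|e_k-\eta g_k\|\le\rho\eta\|g_k\|$. Hence $e_k-\eta g_k=\Delta_kg_k$ for a symmetric $\Delta_k$ with $\|\Delta_k\|\le\rho\eta$, namely a multiple of a reflection or of the identity. The matrix $A_k=(\eta I+\Delta_k)^{-1}$ has its spectrum in $[\mu,L]$ and satisfies $A_ke_k=g_k$. So our answers are the true gradients of the stated costs.

By construction, $\operatorname{vol}\Omega_{k+2}\ge c\,\phi^k(k+2)^{-2n}$ for some $c>0$. The map $\xi\mapsto(X_k(\xi),X_{k+1}(\xi))$ is injective, with Jacobian determinant of modulus $\prod_i[X_k]_i[X_{k+1}]_i\ge\lambda_-^{2nk}$. By (15), it sends $\Omega_{k+2}$ into a product of two balls of radii $\rho\|u_k\|$ and $\rho\|u_{k+1}\|$. Since $\|u_k\|\le\|e_k\|/(1-\rho)$, there is $c'>0$ with

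$$(\|e_k\|\,\|e_{k+1}\|)^n\ge c'(\phi\lambda_-^{2n})^k(k+2)^{-2n}.$$

The claim follows from $\phi\lambda_-^{2n}>1$. ∎

To compare the two theorems, let $\rho^{-1/2}<\lambda_-<\lambda_+=M<\rho^{-1}$. Then (14) holds for all large $n$. Take $B=n$, $N=\infty$ and $\gamma=1$. The filters

$$a^i(z)=\frac{1-\lambda_iz^{-1}}{1-\lambda_i^{-1}z^{-1}}$$

have peak $\lambda_i\le M$ and residual $c_i\lambda_i^{-k}$. By (2) and (4), the algorithm (3) that knows the model has finite total error on the very costs on which the given algorithm diverges.

The class $\mathcal A$ grows with $M$. So for every $M>\rho^{-1/2}$ and all large $n=B$, no deterministic algorithm satisfies either bound on $\|e\|_T$ in (6) with a finite constant.

For $n=B=1$, condition (14) reads $\rho\lambda_-^2>3\log(12\kappa)$. Thus as $\kappa\to1$ the order $\rho^{-1/2}$ is also the limit for a common model.

## 5. Application to Specific Problems

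We now apply Theorem 1, with $B=1$, to the three scenarios simulated by van Weerelt et al. (2025).

### 5.1 Finite-order internal models

For a real polynomial $p(z)=z^m+p_1z^{m-1}+\dots+p_m$ with roots $\lambda_i$, define

$$\mathcal M_\gamma(p)=\prod_{i=1}^m\max\{1,|\lambda_i|/\gamma\},\qquad w_k=x_k^*+p_1x_{k-1}^*+\dots+p_mx_{k-m}^*.$$

For $\gamma=1$ this product is the Mahler measure, which governs stabilization of a known model under sector uncertainty (Fu and Xie, 2005).

**Corollary 1.** Let Assumption 1 hold and $1\le M'<M<\rho^{-1/2}$. There are $N_0$ and $C'$, depending only on $m,M',M,\kappa$, with the following property. If $N\ge N_0$, then for every $T$ and every $p$ of degree $m$ with $\mathcal M_\gamma(p)\le M'$,

$$\|e_T\|^2\le\|e\|_T^2\le C'\sum_{k=0}^T\gamma^{2(T-k)}\|w_k\|^2.\tag{16}$$

*Proof.* Rescale to $\gamma=1$ and write $\zeta=z^{-1}$. Choose $s\in(0,1)$ with $M's^{-m}<M$. Put $\pi_i=s^2/\bar\lambda_i$ if $|\lambda_i|>s$, and $\pi_i=\lambda_i$ otherwise. Define the real polynomials $P=\prod_i(1-\lambda_i\zeta)$ and $Q=\prod_i(1-\pi_i\zeta)$.

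Each nontrivial factor of $P/Q$ is analytic on $|\zeta|\le1/s$ and has modulus $|\lambda_i|/s$ on the boundary. Hence $|P/Q|\le M's^{-m}$ on the unit disc.

Let $b$ be the Taylor polynomial of $1/Q$ of degree $N_0-m$. The coefficients of $1/Q$ are dominated by those of $(1-s\zeta)^{-m}$, and $|P|\le2^mM'$ on the disc. So for $N_0$ large enough, uniformly in $p$, the filter $a=bP$ belongs to $\mathcal A$. Finally $a*x^*=b*w$ and $|b|\le(1-s)^{-m}$, so Theorem 1 gives (16). ∎

Suppose $f_k(x)=\frac12x^\top Ax+b_k^\top x$, and the $\mathcal Z$-transform of $b_k$ is rational with denominator $p$. Then $w_k=0$ for $k>m$, and (16) gives $\|e_T\|=O(\gamma^T)$. The same holds for any costs satisfying Assumption 1 whose minimizer follows this recurrence.

If the roots lie in the closed unit disc, then $\mathcal M_\gamma(p)\le\gamma^{-m}$, so the algorithm can be tuned to any rate $\gamma\in(\rho^{1/(2m)},1)$. Only an upper bound on the order is needed. For comparison, minimal-order linear algorithms that know a model with $m$ roots on the unit circle cannot beat $\rho^{1/m}$ (Van Scoy and Bianchin, 2025).

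### 5.2 Changing internal models

Let $\gamma<1$. The polynomial in (16) may be chosen separately for each $T$. If the minimizer follows a new admissible model after time $k_0$, so that $w_k=0$ for $k_0<k\le T$, then

$$\|e_T\|\le\sqrt{C'}\,\gamma^{T-k_0}\|w\|_{k_0}.$$

The algorithm thus recovers at its full rate with no change detector. If the model is only approximate, (16) gives

$$\limsup_{k\to\infty}\|e_k\|\le\sqrt{C'/(1-\gamma^2)}\,\limsup_{k\to\infty}\|w_k\|.$$

### 5.3 Time-varying Hessians and non-quadratic costs

A varying Hessian typically produces infinitely many harmonics in $x_k^*$, so no finite model is exact. Infinite memory lets us replace rationality of the transform by membership in a Hardy space $H^\nu$ of the unit disc.

**Corollary 2.** Let Assumption 1 hold, with $N=\infty$, $\gamma=1$ and $1<M<\rho^{-1/2}$. Suppose the coordinates of $X(\zeta)=\sum_kx_k^*\zeta^k$ belong to $H^\nu$ for some $\nu>0$. Then

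$$\sum_{k=0}^\infty\|e_k\|^2\le CM^2(\nu\log M)^{-2/\nu}\|X\|_\nu^2<\infty,$$

where $\|X\|_\nu^\nu$ is the mean of $\|X\|^\nu$ on the unit circle.

*Proof.* Assume $X\ne0$ and set $t=\|X\|_\nu(\nu\log M)^{-1/\nu}$. Let $F$ be the outer function with boundary modulus $\min\{1,t/\|X\|\}$ and $F(0)>0$. Its coefficients are real by symmetry. Since $\log^+u\le u^\nu/\nu$,

$$-\log F(0)=\frac1{2\pi}\int_{-\pi}^{\pi}\log^+\frac{\|X(\mathrm e^{\mathrm i\omega})\|}{t}\,d\omega\le\log M.$$

So $a(z)=F(z^{-1})/F(0)$ belongs to $\mathcal A$. The function $FX/F(0)$ is in $H^\nu$, and its boundary values have norm at most $Mt$. An $H^\nu$ function with square-integrable boundary values is in $H^2$ (Duren, 1970, Theorem 2.11). Hence $\|a*x^*\|_T\le Mt$ for all $T$, and Theorem 1 applies. ∎

The hypothesis covers every rational model with roots in the closed unit disc, of any order. It also covers every trajectory

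$$x_k^*=\sum_jc_j\mathrm e^{\mathrm i\omega_jk}\qquad\text{with}\qquad\sum_j\|c_j\|<\infty.$$

Indeed, $X$ is then the Cauchy transform of a finite measure, and so lies in $H^\nu$ for all $\nu<1$ (Duren, 1970, Theorem 3.5).

In particular, let $f_k(x)=f(x,k\omega)$, where $f$ is $C^\infty$ on $\mathbb R^n\times\mathbb T^d$ and every $f(\cdot,\varphi)$ satisfies Assumption 1. By the implicit function theorem the minimizer is smooth on the torus, so its Fourier series converges absolutely. Without knowing $f$, $d$ or $\omega$, Algorithm 1 therefore achieves

$$e_k\to0,\qquad\sum_{k=0}^\infty\big(f_k(x_k)-f_k(x_k^*)\big)\le\frac L2\sum_{k=0}^\infty\|e_k\|^2<\infty.$$

This includes the sinusoidally varying Hessian of van Weerelt et al. (2025), on which all three methods tested there retain a nonzero error.

## 6. Conclusions and Future Work

Below the peak sensitivity $\rho^{-1/2}$, identifying the internal model online costs only a constant factor in squared tracking error, on every smooth strongly convex problem. Above it, with separate models for sufficiently many coordinates, no deterministic algorithm can replace prior knowledge of the model.

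We have not determined the exact threshold for a single common model, the boundary case $M=\rho^{-1/2}$, or the effect of randomization. The constant in Theorem 1 is also unlikely to be optimal.
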